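\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathbf W}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[The numerical cost of decentralized observability]{Tutte's Ratio and the Numerical Cost of\\ Decentralized Observability with Scalar Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a network of $m$ sensors that measure a linear plant, keep one real state each, and exchange these states over bidirectional links using constant weights. Every sensor must recover the initial state of the plant and of all the sensors. We ask on which graphs the weights can make this recovery numerically feasible. The cost $\Phi$ of a graph is the least achievable product of observation time, dynamic range and noise amplification.

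The answer is governed by Tutte's ratio $\tau\ge1$, the largest number of odd components per deleted vertex. For every connected graph and every observable plant with distinct eigenvalues in the closed unit disc, we prove
\[
c\sqrt\tau\ \le\ \log\Phi\ \le\ C\sqrt\tau\,\log m\,\log(m\beta),
\]
where $c,C$ are absolute constants and $\beta$ is a condition number of the plant alone. Thus, for polynomial $\beta$, the cost is quasi-polynomial if and only if $\tau$ is polylogarithmic. Up to the same logarithmic factors in the exponent, we also determine how many added links or private memory cells are needed to reach a prescribed cost.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Distributed observers usually ask each sensor to transmit an estimate of the whole plant state at every step~\cite{PM,MS,WM}. Alexandru, Pequito, Jadbabaie and Pappas~\cite{APJP,APJP2} proposed a much lighter scheme. Each sensor keeps a single number, updates it linearly from its measurement and from the numbers of its neighbors, and broadcasts it. The plant and the sensors then form one linear system, and the goal is to make this system observable from every sensor.

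The appeal of the scheme is that a message is one scalar. This saves communication only if the scalar can be sent with few digits, and a rank condition says nothing about that. For instance, if the plant matrix has a nonzero diagonal and the plant is observable, the structural conditions of~\cite{APJP} hold on every connected bidirectional graph. They cannot tell a usable network from one that needs exponential accuracy.

In this paper we identify the graph parameter that makes this distinction. It is the ratio
\begin{equation}\label{tau}
\tau(\G)=\max\Big\{1,\ \max_{S\ne\emptyset}\frac{o(\G-S)}{|S|}\Big\}
\end{equation}
from Tutte's theorem on perfect matchings~\cite{Tutte}. Here $S$ is a set of sensors and $o$ counts connected components of odd order. Parity enters because a real matrix of odd order has a real eigenvalue, and many real modes cannot be told apart through a small cut. Our main result is that, up to logarithmic factors in the exponent, this is the only obstruction when the plant has distinct eigenvalues in the closed unit disc.

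\subsection*{Related Work}

The papers~\cite{APJP,APJP2} treat exact observability and the addition of links, and~\cite{APJP} leaves open what can be gained by adding memory instead. The number of steps needed to recover all initial values from a linear iteration, in exact arithmetic, is studied in~\cite{SH}. Matrices on a graph whose eigenvectors have no zero entry, a qualitative form of a property that we need, are studied in~\cite{MoSh}.

Conditioning has mostly been studied in the dual language of control energy. Ill-conditioning with few inputs is documented in~\cite{SM,Yan}. Lower bounds on the energy of a given diagonalizable matrix, in terms of its spectrum and the conditioning of its eigenvectors, are proved in~\cite{PZB,Ol}. Our lower bound uses the low-rank approximation idea of these two papers. On the positive side, \cite{BPZ} relates energy to the diameter and exhibits well-conditioned rings, and~\cite{LA} observes that lightly damped oscillatory networks are cheap to control. To our knowledge, no earlier result gives nearly matching bounds, optimized over all weights, for an arbitrary connected graph.

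We make three contributions. First, we prove a lower bound in terms of $\tau$ that holds for all constant real weights, with no assumption of symmetry or diagonalizability. Second, for plants as above, we construct on every connected graph one weight matrix that nearly attains this bound at all sensors simultaneously. Third, we compare links with private memory cells, and find that, to the accuracy of our bounds, one link is worth two cells.

Section~\ref{sec:problem} states the problems, and Section~\ref{sec:prelim} collects the tools. The results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:conc} lists what remains open.

\section{PROBLEM STATEMENT}\label{sec:problem}

Let $\G$ be a connected undirected graph on $m\ge2$ sensors. Following~\cite{APJP}, the plant state $\mathbf x\in\mathbb R^n$ and the sensor states $\mathbf z\in\mathbb R^m$ evolve by
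\[
\tilde{\mathbf x}[k+1]=\tilde{\mathbf A}\tilde{\mathbf x}[k],\qquad
\tilde{\mathbf x}=\begin{bmatrix}\mathbf x\\ \mathbf z\end{bmatrix},\qquad
\tilde{\mathbf A}=\begin{bmatrix}\mathbf A&\mathbf 0\\ \mathbf C&\W\end{bmatrix}.
\]
The plant $(\mathbf A,\mathbf C)$ is given, and $\mathbf c_i$ is the $i$th row of $\mathbf C$. The real matrix $\W$ is \emph{admissible} if $w_{ij}=0$ whenever $i\neq j$ are not adjacent. It need not be symmetric. The output $\tilde{\mathbf C}_i\tilde{\mathbf x}$ of sensor $i$ consists of $\mathbf c_i\mathbf x$, its own state $z_i$, and the states of its neighbors.

The \emph{dynamic range} is $R=\sup_{k\ge0}\|\tilde{\mathbf A}^k\|$. The \emph{noise amplification} at horizon $T\ge2$ is the least $\Gamma\in[1,\infty]$ such that
\begin{equation}\label{Gamma}
\|\tilde{\mathbf x}[0]\|\le\Gamma\Big(\sum_{k<T}\|\tilde{\mathbf C}_i\tilde{\mathbf x}[k]\|^2\Big)^{1/2}
\quad\text{for all sensors $i$ and all }\tilde{\mathbf x}[0].
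\end{equation}
The \emph{cost} of $\G$ for the given plant is $\Phi(\G)=\inf TR\Gamma$, taken over all admissible $\W$ and all $T\ge2$. Norms are Euclidean and $\log$ is the binary logarithm.

\begin{remark}
Suppose $\|\tilde{\mathbf x}[0]\|\le1$ and every sensor update is rounded with error at most $\epsilon$. The least-squares estimate of each sensor then has error at most $\Gamma RT^{3/2}\sqrt m\,\epsilon$. Hence $T$ messages per sensor, of $O(\log(mTR\Gamma/\epsilon_0))$ bits each, give accuracy $\epsilon_0<1$.\hfill$\diamond$
\end{remark}

\emph{Problem 1} Find a property of $\G$ that forces a large cost for all admissible weights.\hfill$\circ$

\emph{Problem 2} Construct weights of small cost whenever that property is absent.\hfill$\circ$

\emph{Problem 3} Determine how many links or memory cells must be added to reach a prescribed cost.\hfill$\circ$

\section{PRELIMINARIES AND TERMINOLOGY}\label{sec:prelim}

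The letters $c,C$ denote positive absolute constants, which may change from line to line. Let $\mathrm d(a,b)=|a-b|/|1-\bar ab|$ be the pseudo-hyperbolic distance in the unit disc.

\begin{definition}\label{regular}
Let $\beta\ge\max\{n,2\}$. The plant is \emph{$\beta$-regular} if $\mathbf A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$ in the closed unit disc, with unit eigenvectors $\mathbf v_l$, and for all $l$:
\begin{enumerate}
\item[(i)] $\|[\mathbf v_1\cdots\mathbf v_n]^{-1}\|\le\beta$ and $1/\beta\le\|\mathbf C\mathbf v_l\|\le\beta$;
\item[(ii)] either $\lambda_l=1$ or $|\lambda_l-1|\ge1/\beta$;
\item[(iii)] $\prod_{l'\ne l}\mathrm d(\rho\lambda_l,\rho\lambda_{l'})\ge1/\beta$, where $\rho=1-1/\beta$.\hfill$\diamond$
\end{enumerate}
\end{definition}

Every observable plant with distinct eigenvalues in the closed unit disc is $\beta$-regular for some $\beta$. If the eigenvalues lie on the unit circle at mutual distance at least $\epsilon$, then (iii) holds for $\beta\ge Cn/\epsilon$.

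For an odd integer $f\geq1$, an \emph{$f$-odd subgraph} is a subgraph in which all degrees are odd and at most $f$. The next result extends theorems of Tutte~\cite{Tutte} and Amahashi~\cite{Am}.

\begin{theorem}[Kano and Katona~\cite{KK,KK2}]\label{KK}
The least number of vertices missed by an $f$-odd subgraph of $\G$ is
$\delta_f(\G)=\max_S\{o(\G-S)-f|S|\}$, where $S$ may be empty. An optimal subgraph can be found in polynomial time.\hfill$\diamond$
\end{theorem}

We also use the Remez inequality in several variables~\cite{BG}. If $P\ne0$ is a complex polynomial of degree at most $4$ on a real cube of dimension at most $4$, then $|P|\le\epsilon\max|P|$ on at most a fraction $C\epsilon^{1/4}$ of the cube.

Finally, let $\Q$ be a complex symmetric tridiagonal matrix of order $L$, with nonzero off-diagonal entries $-c_1,\dots,-c_{L-1}$. Its \emph{lower solution} $u$ is defined by $u_1=1$ and $(\Q u)_x=0$ for $x<L$. Its \emph{upper solution} $\tilde u$ is defined by $\tilde u_L=1$ and $(\Q\tilde u)_x=0$ for $x>1$. Its \emph{admittance} $D=(\Q u)_L/u_L$ is the Schur complement of $\Q$ onto the last index. The standard formulas are
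\begin{equation}\label{green}
\det\Q=u_LD\prod_xc_x,\qquad (\Q^{-1})_{xx'}=\frac{u_x\tilde u_{x'}}{u_LD}\quad(x\le x').
\end{equation}

\begin{lemma}\label{pert}
Let $K\ge L\ge2$, and let all $|c_x|$ and $|u_x|$ lie in $[1/K,K]$. Let $\E$ be symmetric and tridiagonal with entries of modulus at most $\epsilon\le K^{-C}$. Then $\Q+\E$ has lower solution $u_x(1+O(K^C\epsilon))$ and admittance $D+u^\intercal\E u/u_L^2+O(K^C\epsilon^2)$.\hfill$\diamond$
\end{lemma}

\begin{proof}
Put $v_x=(\E u)_x/u_x$. The matrix $\Q+\E-\diag(v)$ has lower solution $u$ and admittance $D$. Let $-c'_x$ be its off-diagonal entries. Write the lower solution of $\Q+\E$ as $u_x\xi_x$ and its admittance as $D'$. Multiplying row $j$ by $u_j$ and summing gives
\[
c'_xu_xu_{x+1}(\xi_{x+1}-\xi_x)=\sum_{j\le x}v_ju_j^2\xi_j,\qquad
u_L^2\xi_L(D'-D)=\sum_{j\le L}v_ju_j^2\xi_j .
\]
The first identity yields $\xi_x=1+O(K^C\epsilon)$ by induction, and the second then gives $D'$.
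\end{proof}

By reversing the indices, the same stability holds for upper solutions.

\section{MAIN RESULTS}\label{sec:main}

Theorems~\ref{lower} and~\ref{upper} solve Problems~1 and~2, and together they give the estimate in the abstract. Theorem~\ref{design} applies them to Problem~3.

\subsection{Solution to Problem 1}

\begin{theorem}\label{lower}
For every plant, every admissible $\W$ and every $T\ge2$,
\[
\log(TR\Gamma)\,\log(TR)\ge c\,\tau(\G).
\]
In particular, $\log\Phi(\G)\ge c\sqrt{\tau(\G)}$.\hfill$\diamond$
\end{theorem}

\begin{proof}
We may assume that $R,\Gamma<\infty$ and $\tau\ge2$. Let $S$ attain the maximum in~\eqref{tau}, and take a sensor $i$ in an odd component of $\G-S$. On each of the other $\tau|S|-1$ odd components, the principal submatrix of $\W$ has a real eigenvalue $\mu_l$ with a real unit eigenvector $\mathbf u_l$. Extended by zero, these vectors are orthonormal. Moreover $\W\mathbf u_l=\mu_l\mathbf u_l+\mathbf b_l$, where $\mathbf b_l$ is the part of $\W\mathbf u_l$ supported on $S$.

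Let $\mathbf P$ be the coordinate projection onto $i$ and its neighbors. Since $\mathbf P\mathbf u_l=0$,
\begin{equation}\label{factor}
\mathbf P(z-\W)^{-1}\mathbf u_l=\mathbf P(z-\W)^{-1}\frac{\mathbf b_l}{z-\mu_l}.
\end{equation}
For one of the radii $\rho=1+1/T$ and $\rho=1+2/T$, at least half of the $\mu_l$ are at distance at least $1/(2T)$ from the circle $|z|=\rho$. As $|\mu_l|\le R$, these numbers are covered by $O(\log(TR))$ real intervals, each no longer than its distance from the circle. One interval, with midpoint $\mu$, contains $q\ge c\tau|S|/\log(TR)$ of them. We keep only these $q$ indices.

Let $N$ be the largest integer with $N|S|<q$. There is a real unit vector $(a_l)$ with $\sum_la_l(\mu_l-\mu)^j\mathbf b_l=0$ for $0\le j<N$. Expanding $1/(z-\mu_l)$ about $\mu$, we obtain on the circle
\[
\Big\|\sum_l\frac{a_l\mathbf b_l}{z-\mu_l}\Big\|
=\Big\|\sum_l\Big(\frac{\mu_l-\mu}{z-\mu}\Big)^N\frac{a_l\mathbf b_l}{z-\mu_l}\Big\|\le2TR\,2^{-N}.
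\]
On the same circle, $\|(z-\W)^{-1}\|\le TR$. Take $\mathbf x[0]=0$ and $\mathbf z[0]=\sum a_l\mathbf u_l$. By~\eqref{factor} and Cauchy's formula, every output of sensor $i$ before time $T$ has norm at most $2e^2T^2R^22^{-N}$. Hence $2^N\le2e^2T^{5/2}R^2\Gamma$, whereas $N+1\ge c\tau/\log(TR)$.
\end{proof}

\subsection{Solution to Problem 2}

\begin{theorem}\label{upper}
For every connected graph $\G$ and every $\beta$-regular plant,
\[
\log\Phi(\G)\le C\sqrt{\tau(\G)}\,\log m\,\log(m\beta).
\]
The bound is attained by a Schur stable $\W$ supported on a spanning tree, and it remains valid if sensor $i$ uses only its own state $z_i$ in~\eqref{Gamma}.\hfill$\diamond$
\end{theorem}

We will turn all network modes, except possibly one, into sharp and well-separated resonances that are visible at every vertex. To do so we cut a spanning tree into paths of even order, nested to depth $\log m$, and make each path transmit all the relevant frequencies. Even subtrees are attached weakly. An odd subtree has one real mode, which is handed to the path above it. There these modes are combined into all-pass filters, which turn them into oscillations without blocking the path.

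\emph{Parameters.} Let $\nu=\max\{m\beta,\nu_0\}$ for a large absolute constant $\nu_0$, and let $\sigma=\nu^{-10}$. The letter $K$ stands for a power $\nu^C$ that may grow from line to line. A number is \emph{moderate} if its modulus lies in $[1/K,K]$. Put
\[
\kappa=\tau+3,\qquad b=\lfloor\log\kappa\rfloor+1,\qquad
\zeta=\nu^{-C_1},\qquad\gamma=\zeta^{C_2},\qquad\eta=(\gamma e^{-\sqrt\kappa})^{C_3}.
\]
The absolute constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. The exponents in $K$ never depend on them. Finally let $\Theta=\eta^{-b\log m}$. Since $b\le C\sqrt\kappa$ and $b\le C\log\nu$,
\begin{equation}\label{Theta}
\log\Theta\le C\sqrt\tau\,\log m\,\log(m\beta).
\end{equation}
We work with the shifted frequency $s=z-1$, and write $\mathcal P=\{\lambda_l-1:\lambda_l\ne1\}$.

\subsubsection*{Step 1: the tree}
Let $f$ be the least odd integer with $f\ge\tau$. Then $\delta_f(\G)\le1$, so some $f$-odd subgraph misses at most one vertex. Deleting cycles makes it a forest with the same property. Extend this forest to a spanning tree. After a vertex $v$ is removed from the tree, each odd component either is joined to $v$ by a forest edge or contains the missed vertex, by the parity of its degree sum. So there are at most $f+1\le\kappa$ odd components.

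If some $\lambda_l=1$, root the tree at a sensor $j$ that maximizes $|\mathbf c_j\mathbf v_l|$. Otherwise root it anywhere. We use a variant of the heavy-path decomposition~\cite{ST}. Given a subtree $U$ with $|U|\ge2$, walk from its top vertex to a leaf, always entering a largest child subtree. Drop the leaf if this path has odd order. What remains is the \emph{spine} of $U$, numbered $1,\dots,L$ from bottom to top, with $L$ even. The components of $U$ minus its spine \emph{hang} from the spine, and are treated in the same way. From now on, ``subtree'' means one produced by this recursion from the whole tree.

The \emph{level} of $U$ is $\lfloor\log|U|\rfloor$. Hanging subtrees have smaller level, and at most $\kappa$ odd ones hang from any vertex.

\subsubsection*{Step 2: bare spines}
Given real numbers $\mu_x,t_x$ on a spine, let $\boldsymbol\Delta$ be the path Laplacian with the signed edge weights $1/(t_{x+1}-t_x)$. Let $D^0(s)$ be the admittance of $\Q^0(s)=s\diag(\mu)+\boldsymbol\Delta$.

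\begin{lemma}\label{spine}
The numbers $\mu_x,t_x$ can be chosen on all spines so that:
\begin{enumerate}
\item[(a)] $\mu_x$, $t_x-t_{x'}$ and $t_x+t_{x'}-2t_{x''}$ are moderate for distinct $x,x',x''$ on a spine.
\item[(b)] $D^0(s)=\alpha s^2+O(K|s|^3)$ for $|s|\le1/K$, with $\alpha$ real and moderate.
\item[(c)] $\det\Q^0$ has $L-2$ simple nonzero roots, called \emph{fast targets}. They satisfy $|\operatorname{Im}s|\ge1/\nu$ and $\sigma^2/2\le1-|1+s|\le2\sigma^2$. The fast targets of all spines are at distance at least $\sigma/2$ from each other and from $\mathcal P$.
\item[(d)] Within distance $1/K$ of $\mathcal P$ or of a fast target of any spine, both solutions of $\Q^0(s)$ have moderate entries, and $\dist(s,\{\det\Q^0=0\})/K\le|D^0(s)|\le K$.\hfill$\diamond$
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Nodes.} For each spine, move every $(L-1)$th root of unity other than $1$ by at most $\nu^{-4}$, to a point of modulus $1-\sigma^2$, keeping conjugate symmetry. A greedy choice keeps all these points at distance at least $\sigma$ from each other and from the $\lambda_l$. Let $\Lambda$ consist of $1$ and the $L-2$ points of the present spine. Let $Z$ be the union of all the sets $\Lambda$ and the plant spectrum. Put $\pi(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$ and $\chi(z)=(z-1)\pi(z)$.

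Two facts follow by comparison with the roots of unity. First, the Vandermonde matrix of $\Lambda$ is close to a multiple of a unitary matrix, so its inverse has norm at most $K$. Second,
\begin{equation}\label{pi}
\dist(z,\Lambda)/2\le|\pi(z)|\le K\qquad(|z|\le1+1/\nu).
\end{equation}
Indeed, $|z^{L-1}-1|$ divided by the distance to the nearest root of unity lies in $[1,3L]$, and each of the other factors changes by a factor $1+O(\nu^{-3})$.

\emph{A random functional.} Define
\[
\LL(g)=g'(1)+\sum_{\lambda\in\Lambda}\rho_\lambda g(\lambda),\qquad\rho_{\bar\lambda}=\bar\rho_\lambda .
\]
Here $\rho_1$ and the real and imaginary parts of $\rho_\lambda$, for $\operatorname{Im}\lambda>0$, are independent and uniform on $[1,2]$. Let $H_k[F]$ be the matrix of the bilinear form $\LL(Fg_1g_2)$ on polynomials of degree less than $k$, in the monomial basis. We claim that, with positive probability, $\|H_k[F]^{-1}\|\le K$ in all of these cases:
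\begin{itemize}
\item $F=1$ and $k\le L$;
\item $F=(z-\cdot)^{\pm1}$ with $z\in Z\setminus\Lambda$, and $k\le L-1$;
\item $F=z-\cdot$ with $z\in\Lambda$, and $k\le L-2$.
\end{itemize}
For $F=1$ and $k=L$, use the coordinates $g(\lambda)$, $\lambda\in\Lambda$, and $g'(1)$. The form becomes block diagonal with bounded inverse, and the two facts above control the change of coordinates.

In the other cases, $F$ is moderate on a set $\Lambda'\subset\Lambda$ that has at least $k$ points and omits at most one. Write $H=H_k[F]$, $P=\det H$, $v_\lambda=(1,\lambda,\dots,\lambda^{k-1})^\intercal$ and $G_{\lambda\lambda'}=v_\lambda^\intercal H^{-1}v_{\lambda'}$. The polynomial $P$ is affine in each $\rho_\lambda$. It is nonzero, because the coefficient of a product of $k$ variables from $\Lambda'$ is a nonzero multiple of a squared Vandermonde determinant. For $\lambda\ne\lambda'$,
\[
\frac{\partial_{\rho_\lambda}P}{P}=F(\lambda)G_{\lambda\lambda},\qquad
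\frac{\partial_{\rho_\lambda}\partial_{\rho_{\lambda'}}P}{P}=F(\lambda)F(\lambda')\big(G_{\lambda\lambda}G_{\lambda'\lambda'}-G_{\lambda\lambda'}^2\big).
\]
As in the two-site averaging of~\cite{AM}, fix all variables except the at most four real ones that determine $\rho_\lambda$ and $\rho_{\lambda'}$. On their cube, the derivatives of $P$ are at most $C\max|P|$. By the Remez inequality, $|G_{\lambda\lambda'}|\le K$ for all $\lambda,\lambda'\in\Lambda'$, except with probability $\nu^{-10}$. The values on $\Lambda'$ bound the coefficients of a polynomial of degree less than $k$, up to a factor $K$. (If $z$ is the omitted node, multiply the polynomial by $z-\cdot$ and use the first fact.) Hence $\|H^{-1}\|\le K$, and a union bound proves the claim.

\emph{Orthogonal polynomials.} Fix such an $\LL$. Its monic orthogonal polynomials $p_0,\dots,p_{L-1}$ are real with coefficients $O(K)$. The numbers $h_k=\LL(p_k^2)$ are moderate, since $1/h_k$ is an entry of $H_{k+1}[1]^{-1}$. As $\LL$ annihilates multiples of $\chi$, we have
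\begin{equation}\label{rec}
zp_k=p_{k+1}+a_kp_k+(h_k/h_{k-1})p_{k-1},\qquad p_{-1}=0,\quad p_L=\chi .
\end{equation}
Let $z\in Z$ and $k\geq1$. The monic polynomial $g_1=(p_k(z)-p_k)/(z-\cdot)$ satisfies $\LL((z-\cdot)g_1g_2)=p_k(z)\LL(g_2)$ for $\deg g_2<k$. By the claim, $p_k(z)$ is moderate. The one case not covered, $z\in\Lambda$ and $k=L-1$, follows from $h_{L-1}=p_{L-1}(z)\LL(\chi/(\cdot-z))$.

For $z\in Z\setminus\Lambda$ put $q_k(z)=\LL(p_k/(z-\cdot))$. These numbers satisfy~\eqref{rec} for $k\ge1$, and $q_L=0$. For $\deg g\le k$ we have $\LL(p_kg/(z-\cdot))=g(z)q_k(z)$. So the claim shows that $q_k(z)$ is moderate for $k\le L-2$. The same holds for $q_{L-1}(z)=h_{L-1}/\chi(z)$.

Now set
\[
\mu_{k+1}=\frac{p_k(1)^2}{h_k},\qquad\frac1{t_{k+2}-t_{k+1}}=\frac{p_k(1)p_{k+1}(1)}{h_k}.
\]
Multiplying~\eqref{rec} by $p_k(1)/h_k$ and eliminating $a_k$ with the case $z=1$ shows that $\Q^0(z-1)$ has lower solution $u_{k+1}=p_k(z)/p_k(1)$, and that $u_LD^0$ is a moderate multiple of $\chi(z)$. The upper solution is proportional to $q_k(z)/p_k(1)$ if $z\notin\Lambda$, and to $u$ if $z\in\Lambda$. Both are therefore moderate on $Z$, and by Lemma~\ref{pert} also within distance $1/K$ of $Z$. Near zero, that lemma gives $D^0=s\sum\mu_x+O(K|s|^2)$, so $\sum\mu_x=0$.

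\emph{General position.} Move the $t_x$, one at a time, by at most $\epsilon=\nu^{-C}$, so that the differences in (a) have modulus at least $\epsilon\nu^{-3}$. For $C$ large, Lemma~\ref{pert} preserves the bounds on the solutions and changes $D^0$ by $O(K\epsilon)$, with the value of $K$ from before this move. By Rouch\'e's theorem and~\eqref{pi}, each nonzero root moves by at most $\sqrt\epsilon$. The double root at zero persists because $\sum\mu_x=0$. Estimate~\eqref{pi} holds for the moved roots too. After $K$ is enlarged, (a)--(d) follow.
\end{proof}

\subsubsection*{Step 3: loaded spines}
Give the subtrees $U$ that have a spine numbers $\gamma_U\in[\gamma,2\gamma]$, pairwise at least $\sigma\gamma$ apart. Fix one such $U$, of level $\ell$. Add the \emph{top term} $\alpha(\gamma_U+\gamma^{2/3}s)$ to the last diagonal entry of $\Q^0$. The two roots of $s^2+\gamma^{2/3}s+\gamma_U$ are the \emph{middle targets} of $U$. Put
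\[
\theta=1+\zeta,\qquad g=\frac{\alpha\gamma_U}{1+\theta},\qquad\omega_\ell=\eta^{b\ell},\qquad\omega_{\ell,d}=\omega_\ell\,\eta^{-\log d},
\]
where $d\le\kappa$ ranges over $1,2,4,\dots$. Distinct scales $\omega_{\ell,d}$ differ by a factor of at least $1/\eta$.

For each $d$, let $x_1<\dots<x_N$ be the spine vertices at which the number of odd hanging subtrees contains $d$ in its binary expansion, and let $J=\lfloor N/2\rfloor$. If $N\geq 1$, take $\omega\in[\omega_{\ell,d},2\omega_{\ell,d}]$, to be chosen below, and define the \emph{filter of type $(\ell,d)$}
\[
B(s)=\frac{s-\theta^{1/N}\omega}{s+\omega}\quad(d=1),\qquad
B(s)=\prod_{j=1}^d\frac{s-\omega e^{-j/\sqrt d}}{s+\omega e^{-j/\sqrt d}}\quad(d\ge2).
\]
The geometric spacing of the poles is due to Newman~\cite{Ne}. For $1\le j\le J$ let $\hat c_j=1/(t_{x_{2j}}-t_{x_{2j-1}})$. Add to the diagonal the \emph{loads}
\begin{equation}\label{loads}
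(\hat c_j-g\theta)(B-1)\text{ at }x_{2j-1},\qquad(\hat c_j+g\theta)(B^{-1}-1)\text{ at }x_{2j},
\end{equation}
and, if $N$ is odd, the load $g(B-1)$ at $x_N$. Let $\hat\Q(s)$ be $\Q^0(s)$ with the top term and the loads for all $d$.

Each load is a sum of $d$ real \emph{terms} $r/(s-p)$. For $d\ge2$, the residue of $B^{\pm1}$ at a pole $p$ has modulus $2|p|\prod_{j'\ne j}\coth(|j-j'|/(2\sqrt d))$. This product lies in $[1,e^{5\sqrt d}]$, because $\int_0^\infty\ln\coth=\pi^2/8$. The case $d=1$ is immediate. Hence all terms of level $\ell$ satisfy
\begin{equation}\label{rp}
\omega_\ell\le|p|\le3\eta\,\omega_{\ell-1},\qquad\eta\,\omega_\ell\le|r|\le\eta^{3/4}\omega_{\ell-1}.
\end{equation}

The nonzero roots of $B^N=-\theta$ are the \emph{slow targets} of $U$ of type $(\ell,d)$. We say that $U$ \emph{owns} its fast, middle and slow targets. The \emph{disc} of any target $s_0$ is $\{|s-s_0|\le\gamma^{1/4}|s_0|\}$.

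\begin{lemma}\label{slow}
The numbers $\omega$ can be chosen so that the following hold for every slow target $s_0$ of type $(\ell,d)$.
\begin{enumerate}
\item[(a)] $e^{-\sqrt d}/K\le|s_0|/\omega_{\ell,d}\le K$ and $\zeta/K\le-\operatorname{Re}s_0/|s_0|\le K\zeta$.
\item[(b)] Every other slow target of this type is at distance at least $\sigma|s_0|/2$ from $s_0$.
\item[(c)] On the disc of $s_0$, every filter of this type has $|B|=1+O(K\zeta)$. For the filter that defines $s_0$, the ratio $(B^N+\theta)s_0/(s-s_0)$ is moderate there. For the others, $|B^N+\theta|\ge1/K$.\hfill$\diamond$
\end{enumerate}
\end{lemma}

\begin{proof}
First put $\zeta=0$, and let $-\delta_j$ be the poles of $B$. Then $B(\mathrm ie^v)=e^{\mathrm i\phi(v)}$, where $\phi(v)=\sum_j2\arctan(\delta_je^{-v})$ decreases from $d\pi$ to $0$. We have $|\phi'|=\sum_j\operatorname{sech}(v-\ln\delta_j)$, and consecutive $\ln\delta_j$ are at most $1$ apart. Therefore
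\[
c\min\{1,\phi,d\pi-\phi\}\le|\phi'|\le d,\qquad|\phi''|\le|\phi'|.
\]
At a solution of $N\phi\equiv\pi\pmod{2\pi}$, both $\phi$ and $d\pi-\phi$ are at least $\pi/N$. This gives the bounds on $|s_0|$. It also gives $c\le N|\phi'|\le m$ within distance $1$ of the solution. With their conjugates, these solutions account for all $2\lfloor dN/2\rfloor$ nonzero roots.

Changing $\omega$ translates the solutions $v$. There are at most $m$ solutions in total, so a greedy choice keeps all those of one type at least $\sigma$ apart. Then $|B^N+1|\ge1/K$ at the roots belonging to the other filters. When $d=1$ and $N$ is odd, this also uses $|s_0|\ge\omega/K$, to stay away from the root at zero.

In the sectors $|\operatorname{Re}s|\le|s|/2$, the first two derivatives of $\ln B$ with respect to $\ln s$ are $O(K)$. Restoring $\zeta$ therefore moves each root by a relative amount $O(K\zeta)$. This proves everything except the lower bound on $-\operatorname{Re}s_0$. For $d\ge2$, that bound follows from $|B(s_0)|=\theta^{1/N}$, since $|B|\le1$ on the right half-plane. For $d=1$, the same equation reads $-2\omega\operatorname{Re}s_0=(1-\theta^{-1/N})|s_0|^2$.
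\end{proof}

Consequently, the discs of all targets are disjoint and miss the real axis. If $s$ is in the disc of $s_0$, and $s'$ is in another disc or in $\mathcal P\cup\{0\}$, then
\begin{equation}\label{sep}
0<1-|1+s|\le4\nu\sigma^2|s_0|,\qquad|s-s'|\ge\sigma|s_0|/10 .
\end{equation}

Let $\Omega_\ell$ be the union of $\mathcal P$, the discs of all fast and middle targets, and the discs of the slow targets of level at most $\ell$. Let $O_\ell=\{|s|\le\zeta\omega_\ell\}$. On $\Omega_\ell$ we have $|s|\ge\gamma\omega_\ell$. All the remaining discs, and $O_{\ell+1}$, lie in $\{|s|\le\zeta^2\omega_\ell\}$. By~\eqref{rp}, a term of level $\ell$ satisfies
\begin{equation}\label{far}
|s-p|\ge\omega_\ell/2\ \text{ on }\Omega_\ell\cup O_\ell,\qquad|r/(s-p)|\le\eta^{1/2}\ \text{ on }\Omega_{\ell-1}.
\end{equation}

\begin{lemma}\label{model}
Let $U$ have level $\ell\ge1$, let $s\in\Omega_\ell\cup O_\ell$, and let $\E$ be diagonal with $\|\E\|\le\gamma^{3/2}$. Then the lower solution $u$ of $\hat\Q(s)+\E$ has moderate entries, and its admittance satisfies $|D|\le K$. Moreover:
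\begin{enumerate}
\item[(a)] If $s\in\Omega_\ell$ is not interior to a disc owned by $U$, then $|D|\ge\gamma^{4/3}$. If also $s\in\Omega_{\ell-1}$, all entries of $(\hat\Q+\E)^{-1}$ have modulus in $[1/K,\gamma^{-2}]$.
\item[(b)] Let $s$ run once around a disc of $\Omega_\ell$, with $\E$ continuous in $s$. Then $u_LD$ has winding number $1$ if $U$ owns the disc, and $0$ otherwise.
\item[(c)] On $O_\ell$, with $B,N,J$ belonging to $d=1$ (and $B=1$ if $N=0$),
\begin{equation}\label{D}
D=gB^{-2J}(B^N+\theta)+O\big(K(\gamma^2+\|\E\|)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{pert} in three regimes.

On $\mathcal P$ and on fast discs, \eqref{far} shows that $\hat\Q+\E$ is an $O(K\gamma^{2/3})$ perturbation of $\Q^0$. Both solutions are moderate, and $D=D^0+O(K\gamma^{2/3})$. Outside the open discs owned by $U$, Lemma~\ref{spine}(d) gives $|D^0|\ge\gamma^{1/4}/K$.

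On middle discs, both solutions are $1+O(K\sqrt\gamma)$, and
$D=\alpha(s^2+\gamma^{2/3}s+\gamma_U)+O(K\gamma^{3/2})$. Outside the open discs owned by $U$, the main term has modulus at least $\gamma^{5/4}/K$.

On slow discs and on $O_\ell$ we have $|s|\le K\eta$. Every filter has $B(\infty)=1$, and those with $d\ge2$ also have $B(0)=1$. By the separation of scales, all filters of $U$ equal $1+O(\eta^{1/2})$, with at most one exception. On a disc of $\Omega_\ell$ the exception is the filter of the same type as the disc, and on $O_\ell$ it is the filter with $d=1$. Call it $B$, so that $|B|=1+O(K\zeta)$. If there is no exception, as happens on $\Omega_{\ell-1}$, put $B=1$ and $N=0$. In that case both solutions are $1+O(K\gamma)$.

Consider first $\boldsymbol\Delta$ with only the loads~\eqref{loads} of $B$, and with $g$ replaced by $0$. At a vertex $x$, the slope $(u_{x+1}-u_x)/(t_{x+1}-t_x)$ of the lower solution increases by $u_x$ times the load. Suppose $u$ reaches $x_{2j-1}$ with value $B^{j-1}$ and slope zero. It leaves with slope $\hat c_j(B-1)B^{j-1}$ and reaches $x_{2j}$ with value $B^j$. The second load then restores slope zero. Hence $u_L=B^J$ and the admittance is zero.

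Strictly between these two vertices, $u_x=B^{j-1}(1-v+vB)$ with the real number $v=\hat c_j(t_x-t_{x_{2j-1}})$. By Lemma~\ref{spine}(a),
\[
|1-v+vB|\ge\min\{1,|1-2v|\}-K\zeta\ge1/K .
\]
So $u$ is moderate. The rest of $\hat\Q+\E$ is a diagonal perturbation of size $O(K\gamma)$. Up to the error in~\eqref{D}, Lemma~\ref{pert} gives
\begin{align*}
D&=g(1+\theta)-g\theta B^{-2J}\sum_{j=1}^J(B-1)(B^{2j-2}+B^{2j-1})+g(B^{N-2J}-1)\\
&=gB^{-2J}(B^N+\theta).
\end{align*}
This proves (c). On slow discs, outside the open ones owned by $U$, Lemma~\ref{slow}(c) shows that the main term has modulus at least $\gamma^{5/4}/K$.

Part (a) now follows, with the help of~\eqref{green}. In each regime, $u_L$ and $D$ are relatively close on the circle to their main terms. These are analytic and zero-free on the disc, except that the main term of $D$ has a simple zero at a target owned by $U$. This gives (b).
\end{proof}

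\subsubsection*{Step 4: realizing the loads}
At each spine vertex, the number of terms $r/(s-p)$ equals the number of odd hanging subtrees. Assign the terms to these subtrees bijectively. If $m$ is odd, assign to the whole tree, of level $\ell$, the number $p=-\omega_{\ell+1}$.

We define a real pencil $\Q(s)=s\mathbf M+\mathbf H$ on the tree. Its block on a spine is $\Q^0(s)$ with the top term, but without loads. Its entry at a one-vertex subtree is $s$. If $U$ has top vertex $v$ and hangs from $a$, then $\Q_{va}=-1$ and $\Q_{av}=w_U$. Let $\Q_U$ be the principal submatrix on $U$, and let $D_U(s)$ be its Schur complement onto $v$. Eliminating $U$ adds $w_U/D_U(s)$ to the diagonal entry at $a$.

The remaining numbers are chosen from the leaves upward. If $U$ is even, let $w_U=\gamma^4$. If $U$ is odd, add a real constant to its top diagonal entry so that $D_U(p)=0$, and let $w_U=rD_U'(p)$. For a single vertex this gives $D_U=s-p$ and $w_U=r$.

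Call $s$ \emph{clear} for a subtree $U$ of level $\ell$ if $s\in\Omega_\ell\cup O_\ell$ and $s$ is not interior to a disc owned by a proper subtree of $U$. All of $O_\ell$ is clear.

\begin{lemma}\label{real}
These choices are well defined. Let $U$ have level $\ell\ge1$, and let $s$ be clear for $U$.
\begin{enumerate}
\item[(a)] If $U'$, of level $\ell'$, hangs from the spine of $U$, then $\Q_{U'}(s)$ is invertible and
\[
\eta^{b(\ell-\ell')+2}\le|D_{U'}(s)|\le K,\qquad\eta^{b(\ell-\ell')+2}\le|w_{U'}|\le\gamma^4 .
\]
Also, $w_{U'}/D_{U'}(s)$ is within $\gamma^2/\nu$ of the term assigned to $U'$, or of zero if $U'$ is even.
\item[(b)] The constant added at the top of $U$ is $O(K\gamma^2)$. The Schur complement of $\Q_U(s)$ onto the spine is $\hat\Q(s)+\E(s)$, with $\E$ diagonal and $\|\E\|\le K\gamma^2$.
\item[(c)] Let $|s|\le\zeta^2\omega_\ell$. If $U$ is even, $|D_U(s)|\ge\gamma/K$. If $U$ is odd, then $D_U'(p)\omega_\ell/\gamma$ is moderate and
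\[
D_U(s)=D_U'(p)(s-p)\Big(1+O\Big(\frac{K|s-p|}{\zeta\omega_\ell}\Big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the level. The bounds on $w_{U'}$ follow from~\eqref{rp} and part (c) for $U'$. For a single vertex, the rest of (a) follows from~\eqref{far}. For any other $U'$, the point $s$ is clear for $U'$ and is not interior to a disc that $U'$ owns. There are two cases.

If $s\in\Omega_{\ell'}$, Lemma~\ref{model}(a) gives $|D_{U'}|\ge\gamma^{4/3}$. Then $|w_{U'}/D_{U'}|\le\gamma^{8/3}$, and the assigned term is at most $\eta^{1/2}$ by~\eqref{far}.

Otherwise $|s|\le\zeta^2\omega_{\ell'}$, and (c) applies to $U'$. Together with~\eqref{far}, it gives the lower bound on $|D_{U'}|$. If $U'$ is even, its contribution is $O(K\gamma^3)$. If $U'$ is odd, its contribution differs from $r/(s-p)$ by $O(K|r|/(\zeta\omega_{\ell'}))=O(K\eta^{3/4}/\zeta)$. This proves (a).

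Thus $\|\E\|\le\gamma^2$ before the constant is added. Since this bound does not involve $K$, the constants do not grow during the induction. Now $D_U$ is analytic on $O_\ell$, and~\eqref{D} holds there with error $O(K\gamma^2)$. The number $N$ for $d=1$ has the parity of $|U|$, because the spine is even. Also $B(0)^N=(-1)^N\theta$.

For even $U$, the main term of~\eqref{D} therefore has modulus at least $\gamma/K$. For odd $U$, it vanishes at zero, and throughout $O_\ell$ its derivative is $gNB'(0)(1+O(K\zeta))$, a moderate multiple of $\gamma/\omega_\ell$. As $|p|\le3\eta\omega_\ell$, the real number $D_U(p)$ that must be subtracted is $O(K\gamma^2)$. On the disc of half the radius, Cauchy's estimates show that the error changes $D_U'$ by $O(K\gamma^2/(\zeta\omega_\ell))$, and that $D_U''=O(K\gamma/(\zeta\omega_\ell^2))$. Parts (b) and (c) follow.
\end{proof}

\subsubsection*{Step 5: eigenvalues and eigenvectors}
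The matrix $\mathbf M$ is diagonal with moderate entries. Define the admissible matrix $\W_0=\mathbf I-\mathbf M^{-1}\mathbf H$, so that $z-\W_0=\mathbf M^{-1}\Q(z-1)$.

\begin{lemma}\label{spec}
\begin{enumerate}
\item[(a)] $\det\Q$ has exactly one root, which is simple, in each disc. Its only other root is the number $p$ assigned to the whole tree when $m$ is odd.
\item[(b)] In each of the following vectors, all entries are nonzero and within a factor $\Theta^C$ of each other in modulus: the eigenvectors of $\W_0$, the columns of $(\lambda_l-\W_0)^{-1}$ for $\lambda_l\ne1$, and the column of $(1-\W_0)^{-1}$ indexed by the root.
\item[(c)] The spectral projectors of $\W_0$ have norm at most $\Theta^C$.\hfill$\diamond$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By successive elimination and~\eqref{green}, $\det\Q$ is a constant times the product of $u_LD_U$ over all subtrees, with $u_L=1$ for single vertices. Follow the boundary of a disc. By Lemmas~\ref{real}(b) and~\ref{model}(b), the owner contributes winding number $1$, and every other subtree of level $\ell\ge1$ whose $\Omega_\ell$ contains the disc contributes $0$. The remaining factors are analytic on the disc. By Lemma~\ref{real}(c) they can vanish only at a real point, so they also contribute $0$.

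A spine owns $L$ fast and middle targets. It owns as many slow targets as it has odd hanging subtrees, less one if its own subtree is odd. Summing over the spines gives $m$ targets if $m$ is even, and $m-1$ if $m$ is odd. Since $\det\Q$ has degree $m$, (a) follows.

(b) Let $\psi$ be one of the vectors, and let $s$ be its shifted frequency. We define a subtree $U^*$. For a root in a disc, it is the owner of the disc. For the $j$th column at $s\in\mathcal P$, it is the subtree that has $j$ on its spine or equals $\{j\}$. In the other cases it is the whole tree. Let $U_0\supset\dots\supset U_h=U^*$ be the subtrees containing $U^*$. Write $v_j$ for the top of $U_j$ and $a_j$ for the vertex from which it hangs.

Lemma~\ref{real} and the proof of its part (a) apply to every subtree $U$ outside this chain. On the spine of such a $U$, the vector $\psi$ is a multiple of the moderate lower solution. Its value at the top is its value at the parent divided by $D_U(s)$.

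We next show, by induction on $j\geq1$, that $\psi(a_j)=\epsilon_j\psi(v_j)$ with $|\epsilon_j|\le\gamma^2$. Let $j<h$, and let $\ell$ be the level of $U_j$. Then $s\in\Omega_{\ell-1}$, and $s$ is in no disc owned by $U_j$. Eliminate all subtrees hanging from its spine except $U_{j+1}$. The equations on the spine become
\[
(\hat\Q(s)+\E)\psi=-w_{U_{j+1}}\psi(v_{j+1})\,\mathbf e_{a_{j+1}},\qquad\|\E\|\le K\gamma^2 .
\]
Here $\E$ absorbs $\epsilon_j$ if $j\ge1$. It also absorbs any term assigned to $U_{j+1}$, which is small by~\eqref{far}. By Lemma~\ref{model}(a), each entry of $\psi$ on this spine equals $w_{U_{j+1}}\psi(v_{j+1})$ times a number of modulus in $[1/K,\gamma^{-2}]$. In particular $|\epsilon_{j+1}|\le\gamma^2$.

On the spine of $U^*$, if it has one, $\psi$ is a multiple of the lower solution or, when $s\in\mathcal P$, of a column of $(\hat\Q+\E)^{-1}$. Thus on every spine the entries of $\psi$ are within a factor $1/\eta$ of each other. Across an edge from level $\ell$ down to level $\ell'$ they are within a factor $\eta^{-b(\ell-\ell')-3}$. Levels decrease along any route from the root, so the product of these factors is at most $\Theta^C$.

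(c) Let $\mathbf S$ be diagonal, constant on spines, equal to $1$ at the root, and multiplied by $-w_U$ on entering $U$. Then $\mathbf S\Q$ is symmetric. So the left eigenvector of $\W_0$ belonging to $\psi$ is $\mathbf M\mathbf S\psi$. By (b) and the bounds on $w_U$, the entries of a spectral projector are within a factor $\Theta^C$ of each other. Its diagonal entry at the root is a moderate multiple of a residue of $1/D_{U_0}$. This residue is at most $\gamma^{-2}$, by Lemma~\ref{model}(a) on the boundary of the disc, or by Lemma~\ref{real}(c) for the real root.
\end{proof}

\subsubsection*{Step 6: the plant}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{spec} and~\eqref{sep}, the matrix $\W_0$ is Schur stable and its eigenvalues are at distance at least $\Theta^{-C}$ from each other and from the $\lambda_l$. So both $\lambda_l-\W_0$ and its inverse have norm at most $\Theta^C$. For each $l$, let $j$ maximize $|\mathbf c_j\mathbf v_l|$, and take $j$ to be the root if $\lambda_l=1$. Then $|\mathbf c_j\mathbf v_l|\ge1/\nu$. By Lemma~\ref{spec}(b), all entries of the $j$th column of $(\lambda_l-\W_0)^{-1}$ have modulus at least $\Theta^{-C}$.

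Let $\mathbf N$ be diagonal with independent entries uniform on $[1,2]$, and put $\W=\mathbf N^{-1}\W_0\mathbf N$. The eigenvector of $\tilde{\mathbf A}$ for $\lambda_l$ has plant part $\mathbf v_l$ and sensor part $\mathbf N^{-1}(\lambda_l-\W_0)^{-1}\mathbf N\mathbf C\mathbf v_l$. Each entry of $(\lambda_l-\W_0)^{-1}\mathbf N\mathbf C\mathbf v_l$ is affine in $\mathbf N_{jj}$, with a slope of modulus at least $\Theta^{-C}$. It is smaller than $\nu^{-3}$ times that modulus with probability at most $2\nu^{-3}$. As $mn\le\nu$, we can fix $\mathbf N$ so that none of these events occurs.

Now $\tilde{\mathbf A}$ has $m+n$ distinct eigenvalues $\lambda_1,\dots,\lambda_{m+n}$ in the closed unit disc. Its eigenvector matrix is block triangular, and this matrix and its inverse have norm at most $\Theta^C$. All its entries in sensor rows have modulus at least $\Theta^{-C}$. Hence $R\le\Theta^C$, and for every sensor $i$,
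\[
z_i[k]=\sum_{l=1}^{m+n}a_l\lambda_l^k\qquad\text{with}\qquad\|\tilde{\mathbf x}[0]\|\le\Theta^C\max_l|a_l|.
\]

It remains to bound the $a_l$, which we do with Blaschke products, as in~\cite{Ca}. Let $T_1=\lceil\Theta^C\rceil$ with $C$ large, and let $\rho=1-1/T_1$. Take two eigenvalues, at least one of which belongs to $\W$. They can be labeled $\lambda,\lambda'$ so that $1-|\rho\lambda|\le\nu^{-3}|\rho\lambda-\rho\lambda'|$. For eigenvalues from discs this follows from~\eqref{sep}. If $m$ is odd, the real eigenvalue $1+p$ can serve as $\lambda$ in every pair that contains it, except the pair with the eigenvalue $1$, where we take $\lambda=1$. For all these pairs,
\[
1-\mathrm d(\rho\lambda,\rho\lambda')^2\le\frac{4(1-|\rho\lambda|)}{|\rho\lambda-\rho\lambda'|}\le4\nu^{-3}.
\]
For pairs of plant eigenvalues we use Definition~\ref{regular}(iii), which persists for larger $\rho$ by the Schwarz--Pick lemma. It follows that the Blaschke product $F_l$ with zeros $\rho\lambda_{l'}$, $l'\ne l$, has $|F_l(\rho\lambda_l)|\ge1/(2\beta)$. Its Taylor coefficients $F_{l,k}$ form a unit vector, and $\sum_kF_{l,k}\rho^kz_i[k]=a_lF_l(\rho\lambda_l)$. By the Cauchy--Schwarz inequality,
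\[
\frac{\max_l|a_l|}{2\beta}\le\Big(\sum_{k<T}z_i[k]^2\Big)^{1/2}+(m+n)\rho^T\sqrt{T_1}\,\max_l|a_l| .
\]
For $T=T_1^2$, the last term is at most half of the left side. Thus $T,R,\Gamma\le\Theta^C$, and~\eqref{Theta} completes the proof.
\end{proof}

\begin{remark}
The hypothesis of distinct eigenvalues cannot simply be dropped. Take $\mathbf A=\mathbf C=\mathbf I_3$ on a path of three sensors. The equilibria form a space of dimension at least three. On it, the three outputs of the first sensor obey $(1-w_{11})z_1=x_1+w_{12}z_2$. So some nonzero equilibrium is invisible to that sensor, and $\Phi=\infty$.\hfill$\diamond$
\end{remark}

\subsection{Solution to Problem 3}

A \emph{private cell} is an additional scalar state of a sensor. It is coupled only to the state of that sensor and is never transmitted. Its initial value must also be recovered. In the graph, a cell is a pendant vertex with zero measurement.

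\begin{theorem}\label{design}
Let $\G$ be connected, let the plant be $\beta$-regular, and let $f$ be odd. Suppose that at most $q$ private cells and at most $e$ bidirectional links may be added.
\begin{enumerate}
\item[(a)] If $q+2e\ge\delta_f(\G)-1$, then some placement, computable in polynomial time, gives $\log\Phi\le C\sqrt f\,\log m\,\log(m\beta)$.
\item[(b)] Otherwise, every placement gives $\log\Phi\ge c\sqrt f$.\hfill$\diamond$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take an optimal subgraph from Theorem~\ref{KK}. Cover its missed vertices two at a time by links, and one at a time by cells, until at most one remains. The new graph has at most $2m$ vertices and $\delta_f\le1$, so its ratio is at most $f+1$. Apply Theorem~\ref{upper}.

(b) Here $\delta_f(\G)\ge2$, so a maximizing set $S$ is nonempty. The additions touch at most $q+2e$ odd components of $\G-S$. At least $f|S|+2$ are untouched, and the proof of Theorem~\ref{lower} applies to these.
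\end{proof}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}

Assume throughout this section that $\beta$ is polynomial in $m$.

The EEG example of~\cite{APJP} starts from a star of five sensors. A star of $m$ sensors has $\tau=m-1$, so $\Phi\ge\exp(c\sqrt m)$. If the horizon and the range must be polynomial, Theorem~\ref{lower} gives $\Gamma\ge\exp(\Omega(m/\log m))$. By Theorem~\ref{design} with $f=1$, one private cell at each leaf lowers the cost to $m^{O(\log m)}$, with the same links and with scalar messages.

Next, attach $r$ paths of equal length to a common center. If each path has two vertices, then $\tau\le2$ and $\Phi\le m^{O(\log m)}$. If each has three vertices, then $\tau\ge r$ and $\Phi\ge\exp(c\sqrt m)$. With four vertices per path, the cost is again quasi-polynomial. The three trees have the same maximum degree and bounded diameter, so neither parameter explains the difference.

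Finally, $\tau$ never exceeds the maximum degree, and $\tau=1$ when there is a perfect matching. On every connected graph of bounded degree, and on every connected graph with a perfect matching, messages of $O(\log^2m)$ bits therefore give every sensor the whole initial state to inverse-polynomial accuracy, in $m^{O(\log m)}$ steps.

\section{CONCLUSIONS AND FURTHER RESEARCH}\label{sec:conc}

For bidirectional networks and $\beta$-regular plants, the logarithm of the optimal cost of the scalar scheme is $\sqrt\tau$, up to a factor $O(\log m\log(m\beta))$. The design of well-conditioned networks thereby becomes, to that accuracy, a matching problem.

Several questions remain. We do not know whether bounded $\tau$ allows polynomial cost; our horizon is quasi-polynomial, and we have not tried to make the constants practical. The upper bound uses links in both directions, and a directed version would need another parameter. Plants with repeated eigenvalues face obstructions that $\tau$ does not detect. Finally, the lower bound comes from the unknown initial sensor states and from constant weights. It does not apply when those states are known or when the weights may vary in time.

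\end{document}
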